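# A SHORT PROOF OF THE EXISTENCE AND APPROXIMATION THEOREMS FOR ONE CLASS OF VECTOR OPTIMIZATION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kogut, Manzo and Nechay studied vector optimization for nonlinear operator equations with control and state constraints. Their main theorem states that, for a regular problem and a strictly positive weight, cluster points of minimizers of penalized, relaxed weighted sums are generalized efficient solutions. We give a short proof under their hypotheses and show that these cluster points are in fact $\Lambda_w$-efficient. The same lemma proves their existence theorem without the D-property of the cone. We use two of their conventions as written: the objective is extended by $+\infty$ off the admissible set, and an empty cluster set is assigned the element $-\infty$. Examples show that the main theorem fails if either convention is dropped.

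*Key words and phrases:* vector optimization, efficient solution, penalization, weak compactness.

2020 *Mathematics Subject Classification.* Primary 90C29. Secondary 46B40, 49J45.

## 1. INTRODUCTION

The purpose of this paper is to simplify the proofs of the principal results of Kogut, Manzo and Nechay [5]. They concern the minimization of a mapping with values in an ordered Banach space, subject to a nonlinear operator equation and further constraints. The ordering cone may have empty interior.

It is classical that a nonempty compact set has minimal points with respect to a closed convex pointed cone; see Borwein [1], Corley [3] and, for more general results, Luc [8]. In [5] the image of the admissible set is not assumed compact. The objective is instead required to be $\Lambda_w$-lower semicontinuous, a notion also studied in [6, 7]. The main result, [5, Theorem 7.5], obtains generalized efficient solutions as limits of solutions of scalar penalized problems. It is accompanied by two existence results, [5, Theorems 5.2 and 5.6]. The proofs pass through a family of penalized *vector* problems, whose efficient and generalized efficient solutions are analysed in four lemmas. We know of no other proof of these theorems.

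We replace that analysis by one observation, Lemma 4.2: *along a sequence of admissible pairs converging to a non-solution, the values of the objective have a weak cluster point, and this point is not minimal.* The existence theorem and the main theorem both follow by a short contradiction, and no penalized vector problem is needed. The lemma also supplies weakly convergent sequences whose existence is used without justification in the proofs of [5, Theorem 5.2 and Lemma 7.4].

The other ingredients are known. The compactness of the admissible set, and the idea that a minimal cluster value forces efficiency, occur in the proof of [5, Theorem 5.2]. The penalty argument and the use of a strictly positive functional are standard; for the latter see [4] and [5, Theorem 6.2]. We use no result of [5].

Sections 2–4 contain the setting and the two basic lemmas. Section 5 proves existence, and Section 6 proves the main theorem. Section 7 shows what happens under other readings of the two conventions named in the abstract.

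## 2. PROBLEM SETTING AND NOTATION

Let $Y$ be a reflexive Banach space and let $U=V^*$, where $V$ is a separable Banach space. Let $Z\neq\{0\}$ be a Banach space ordered by a closed convex pointed cone $\Lambda$. The data are sets $U_\partial\subset U$ and $K\subset Y$, an element $f\in Y^*$, and mappings $A:U\times Y\to Y^*$ and $F,I:U\times Y\to Z$. We write $x=(u,y)$ and put

$$
\overline\Xi=\{x\in U_\partial\times K: A(x)=f\},\qquad
\Xi=\{x\in\overline\Xi: F(x)\in\Lambda\}.
$$

The problem is

$$
\text{minimize } I(x)\text{ with respect to }\Lambda,\qquad x\in\Xi. \tag{2.1}
$$

We call it *regular* if $\Xi\ne\emptyset$. Definition 2.1 of [5] asks this for every $f$; our results apply to each $f$ separately.

The notation $x_k\xrightarrow{w}x$ means that $u_k\overset{*}{\rightharpoonup}u$ in $U$ and $y_k\rightharpoonup y$ in $Y$. Sequential compactness and lower semicontinuity in $U\times Y$ always refer to this convergence.

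## 3. PRELIMINARIES

The following definitions are those of [5, Section 3]. Add to $Z$ a least element $-\infty_\Lambda$ and a greatest element $+\infty_\Lambda$. Let $\operatorname{Min}S$ denote the set of minimal elements of $S$, and $\operatorname{cl}_wS$ its weak closure. Put

$$
\operatorname{Inf}S=
\begin{cases}
\operatorname{Min}(\operatorname{cl}_wS)&\text{if this set is nonempty},\\
\{-\infty_\Lambda\}&\text{otherwise}.
\end{cases}
$$

Throughout,

$$
C=\operatorname{cl}_wI(\Xi),\qquad M=\operatorname{Min}C,\qquad E=\operatorname{Inf}I(\Xi).
$$

Thus $E\cap Z=M$.

**Definition 3.1.** A pair $x\in\Xi$ is a *$\Lambda_w$-efficient solution* of (2.1) if $I(x)\in M$. The set of these pairs is denoted by $\operatorname{Sol}_w$.

The objective is identified with its extension $\widehat I$, which equals $I$ on $\Xi$ and $+\infty_\Lambda$ elsewhere. For a sequence $\{z_k\}$, let $\mathrm L\{z_k\}$ be the set of weak limits of its subsequences, including $+\infty_\Lambda$ if that value occurs infinitely often. This set is completed by the rule stated before Definition 3.4 in [5]:

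**(R)** If $\operatorname{Inf}\mathrm L\{z_k\}=\{-\infty_\Lambda\}$, then $-\infty_\Lambda$ is added to $\mathrm L\{z_k\}$.

Since $\operatorname{Inf}\emptyset=\{-\infty_\Lambda\}$, the rule applies to every sequence in $Z$ that has no weakly convergent subsequence. Let $\mathrm L_w(x)$ be the union of the sets $\mathrm L\{\widehat I(x_k)\}$ over all sequences $x_k\xrightarrow{w}x$.

**Definition 3.2.** The *$\Lambda$-lower sequential limit* of $\widehat I$ at $x$ is $\mathrm L_w(x)\cap E$ if this intersection is nonempty, and $\operatorname{Inf}\mathrm L_w(x)$ otherwise.

We shall use the Eberlein–Šmulian theorem in the following standard form.

**Theorem 3.3** ([9, 2]). *Let $S$ be a subset of a Banach space. Then $\operatorname{cl}_wS$ is weakly compact if and only if every sequence in $S$ has a weakly convergent subsequence. In that case every point of $\operatorname{cl}_wS$ is the weak limit of a sequence in $S$.*

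## 4. THE MAIN ASSUMPTIONS

The hypotheses are those of [5].

- **(A1)** $U_\partial$ is bounded and sequentially weakly-$*$ closed.
- **(A2)** For each bounded $G\subset U$, $\inf_{u\in G}\langle A(u,y),y\rangle/\|y\|\to+\infty$ as $\|y\|\to\infty$.
- **(A3)** If $x_k\xrightarrow{w}x$, $A(x_k)\rightharpoonup d$ and $\limsup_k\langle A(x_k),y_k\rangle\le\langle d,y\rangle$, then $A(x)=d$.
- **(A4)** If $x_k\xrightarrow{w}x$, then $F(x_k)\rightharpoonup F(x)$.
- **(A5)** $K$ is weakly closed.
- **(A6)** For every $x\in\Xi$, the value $I(x)$ belongs to the $\Lambda$-lower sequential limit of $\widehat I$ at $x$.

**Lemma 4.1.** *Under (A1)–(A5), the sets $\overline\Xi$ and $\Xi$ are bounded and sequentially compact.*

*Proof.* On $\overline\Xi$ we have $\langle A(x),y\rangle\le\|f\|\|y\|$, so $\overline\Xi$ is bounded by (A1) and (A2). Since $V$ is separable and $Y$ is reflexive, any sequence in $\overline\Xi$ has a subsequence $x_k\xrightarrow{w}x$. By (A1) and (A5), $x\in U_\partial\times K$. As $A(x_k)=f$ and $\langle f,y_k\rangle\to\langle f,y\rangle$, (A3) gives $A(x)=f$. If all $x_k$ lie in $\Xi$, then $F(x)\in\Lambda$ by (A4), because $\Lambda$ is weakly closed. ∎

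**Lemma 4.2.** *Assume (A6). Let $x\in\Xi\setminus\operatorname{Sol}_w$, and let $x_k\in\Xi$ satisfy $x_k\xrightarrow{w}x$. Then a subsequence of $\{I(x_k)\}$ converges weakly to a point of $C\setminus M$.*

*Proof.* Since $I(x)\notin E$, (A6) can hold only through the second case of Definition 3.2. Hence

$$
\mathrm L_w(x)\cap E=\emptyset,\qquad I(x)\in\operatorname{Inf}\mathrm L_w(x).
$$

The second relation gives $-\infty_\Lambda\notin\mathrm L_w(x)$, since otherwise $\operatorname{Inf}\mathrm L_w(x)=\{-\infty_\Lambda\}$. By (R), a subsequence of $\{I(x_k)\}$ therefore converges weakly. Its limit lies in $C\cap\mathrm L_w(x)$, so it is not in $M$ by the first relation. ∎

## 5. EXISTENCE THEOREM

The next result contains [5, Theorem 5.6] and, without the D-property, [5, Theorem 5.2], in which regularity is tacitly assumed.

**Theorem 5.1.** *Under (A1)–(A6), $\operatorname{Sol}_w\ne\emptyset$ if and only if problem (2.1) is regular.*

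*Proof.* Necessity is clear. Suppose that $\Xi\ne\emptyset$ but $\operatorname{Sol}_w=\emptyset$. By Lemmas 4.1 and 4.2,

$$
\text{every sequence in }I(\Xi)\text{ has a subsequence converging weakly to a point outside }M. \tag{5.1}
$$

Hence $C$ is weakly compact by Theorem 3.3. For any nonempty chain $T\subset C$, the sets $C\cap(t-\Lambda)$, $t\in T$, are nonempty, weakly compact and nested. A common point of these sets is a lower bound of $T$ in $C$. Zorn's lemma thus gives a point $\xi\in M$. By Theorem 3.3, $\xi$ is the weak limit of a sequence in $I(\Xi)$, contrary to (5.1). ∎

## 6. GENERALIZED SOLUTIONS AND SCALARIZED PROBLEMS

**Definition 6.1** ([5, Definition 7.1]). A pair $x\in\Xi$ is a *generalized $\Lambda_w$-solution* if there are $x_k\in\overline\Xi$ and $\xi\in M$ such that $x_k\xrightarrow{w}x$ and $I(x_k)\rightharpoonup\xi$. The set of these pairs is denoted by $\operatorname{GenSol}_w$.

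Constant sequences show that $\operatorname{Sol}_w\subset\operatorname{GenSol}_w$.

Let $\Lambda^*$ be the dual cone, and let $\Lambda^\sharp$ be the set of functionals in $Z^*$ that are strictly positive on $\Lambda\setminus\{0\}$. Fix $\lambda^*\in\Lambda^\sharp$ and $b\in\Lambda\setminus\{0\}$. Fix also a lower semicontinuous nonincreasing function $\mu:\mathbb R\to[0,\infty)$ that satisfies $\mu(0)=0$ and is strictly decreasing on the negative half-line. The penalty is

$$
P(x)=\langle\lambda^*,b\rangle\sup_{\psi\in\Lambda^*,\ \|\psi\|=1}\mu\big(\langle\psi,F(x)\rangle\big).
$$

It is nonnegative, and it is finite because the supremum is at most $\mu(-\|F(x)\|)$. By (A4), it is a supremum of sequentially lower semicontinuous functions and so has the same property. By the separation theorem, $P(x)=0$ if and only if $F(x)\in\Lambda$.

Let $\varphi=\langle\lambda^*,\widehat I\rangle$, so that $\varphi=+\infty$ off $\Xi$. Let $\operatorname{sc}_w\varphi$ be its greatest sequentially lower semicontinuous minorant, with values in $[-\infty,+\infty]$. We recall the usual description of this envelope.

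**Lemma 6.2.** *Under (A1)–(A5), $\operatorname{sc}_w\varphi=+\infty$ off $\Xi$. For $x\in\Xi$,*

$$
\operatorname{sc}_w\varphi(x)=\min\big\{\liminf_k\varphi(x_k):\ x_k\in\Xi,\ x_k\xrightarrow{w}x\big\}.
$$

*Proof.* Define $h$ on $\Xi$ by the right-hand side with $\inf$ in place of $\min$, and put $h=+\infty$ elsewhere. Then $h\le\varphi$, and $h$ dominates every sequentially lower semicontinuous minorant of $\varphi$.

Any countably many points of $\Xi$ lie in a set $\Xi\cap(U\times Y_0)$, with $Y_0$ a separable closed subspace of $Y$. On this bounded set $w$-convergence is metrizable, since $V$ and $Y_0^*$ are separable. Hence, if $x^n\xrightarrow{w}x$ in $\Xi$, a diagonal choice from sequences nearly realizing the values $h(x^n)$ gives $\tilde x_n\in\Xi$ with

$$
\tilde x_n\xrightarrow{w}x,\qquad \liminf_n\varphi(\tilde x_n)\le\liminf_n h(x^n).
$$

As $\Xi$ is sequentially closed, $h$ is sequentially lower semicontinuous. Taking $x^n=x$ shows that the infimum is attained. ∎

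For $\varepsilon>0$, the scalar problem of [5] is to minimize

$$
J_\varepsilon=g+\varepsilon^{-1}P\quad\text{on }\overline\Xi,
$$

where $g=\operatorname{sc}_w\varphi$. This is the envelope used in the proof of [5, Lemma 7.4], where the approximating sequence is taken in $\Xi$. At no extra cost we allow any $g:\overline\Xi\to[-\infty,+\infty]$ such that

$$
g\text{ is sequentially lower semicontinuous},\quad g=\operatorname{sc}_w\varphi\text{ on }\Xi,\quad g>-\infty\text{ on }\overline\Xi\setminus\Xi. \tag{6.1}
$$

This also covers $g=\langle\lambda^*,I\rangle$ whenever that function is sequentially lower semicontinuous on $\overline\Xi$.

Let $\mathcal A$ be the Kuratowski upper limit $w\text{-}\limsup_{\varepsilon\to0}\operatorname{Argmin}_{\overline\Xi}J_\varepsilon$. It consists of all limits of sequences $x_j\in\operatorname{Argmin}_{\overline\Xi}J_{\varepsilon_j}$ with $\varepsilon_j\to0$. We can now prove the main theorem, which contains [5, Theorem 7.5].

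**Theorem 6.3.** *Assume (A1)–(A6), and let problem (2.1) be regular. Let $\lambda^*\in\Lambda^\sharp$, and let $b$ and $\mu$ be as above. If $g=\operatorname{sc}_w\varphi$, or more generally if $g$ satisfies (6.1), then*

$$
\emptyset\ne\mathcal A\subset\operatorname{Sol}_w\subset\operatorname{GenSol}_w.
$$

*Proof.* Each $J_\varepsilon$ is sequentially lower semicontinuous. By Lemma 4.1 it has a minimizer, and $\emptyset\ne\mathcal A\subset\overline\Xi$.

Let $x_j\xrightarrow{w}x$, where $x_j$ minimizes $J_{\varepsilon_j}$ and $\varepsilon_j\to0$. Put $m=\inf_\Xi\varphi<+\infty$. On $\Xi$ we have $P=0$ and $g\le\varphi$, so

$$
g(x_j)+\varepsilon_j^{-1}P(x_j)\le m. \tag{6.2}
$$

If $x\notin\Xi$, then $g(x)>-\infty$ and $P(x)>0$. Lower semicontinuity would then make the left side of (6.2) tend to $+\infty$. Hence $x\in\Xi$, and (6.2) gives $\operatorname{sc}_w\varphi(x)=g(x)\le m$. By Lemma 6.2 there are $x_k'\in\Xi$ with $x_k'\xrightarrow{w}x$ and $\varphi(x_k')\to m$.

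Suppose that $x\notin\operatorname{Sol}_w$. By Lemma 4.2, a subsequence of $\{I(x_k')\}$ converges weakly to some $\eta\in C\setminus M$, and $\langle\lambda^*,\eta\rangle=m$. Since $\eta$ is not minimal, there is $z\in C$ with $\eta-z\in\Lambda\setminus\{0\}$. Then $\langle\lambda^*,z\rangle<m$. This is impossible, because $\lambda^*\ge m$ on $I(\Xi)$ and hence on its weak closure $C$. ∎

## 7. FINAL REMARKS

This section is not needed for the proofs above. It shows that the two conventions cannot be discarded. In each counterexample $U=Y=K=\mathbb R$, $A(u,y)=y$ and $f=0$, and the other data depend only on $u$. We identify $(u,0)$ with $u$. Conditions (A1)–(A5) and regularity will be evident.

We begin with (R). Some illustrations in [5], such as Remark 3.6 and Example 4.7, do not apply this rule to divergent sequences. One might therefore prefer to add $-\infty_\Lambda$ only when the sequence has no lower bound in $Z$. Write (A6′) for the resulting version of (A6).

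If $I(\Xi)$ is relatively weakly compact, the proof of Lemma 4.2 does not need (R), so Theorems 5.1 and 6.3 hold under (A6′) too. Without this condition, the main theorem under (A6′) holds only for special cones.

**Proposition 7.1.** *Fix $Z$, $\Lambda\neq\{0\}$ and $\lambda^*\in\Lambda^\sharp$, and put $B=\{z\in\Lambda:\langle\lambda^*,z\rangle=1\}$. If $B$ is weakly compact, then Theorem 6.3 holds with (A6′) in place of (A6). Otherwise there is a regular problem satisfying (A1)–(A5) and (A6′) for which $\mathcal A\not\subset\operatorname{GenSol}_w$, with $g=\operatorname{sc}_w\varphi$.*

*Proof.* Let $B$ be weakly compact. Only the use of Lemma 4.2 for $\{x_k'\}$ needs attention. Its proof still gives $\mathrm L_w(x)\cap E=\emptyset$ and $-\infty_\Lambda\notin\mathrm L_w(x)$. Thus $\{I(x_k')\}$ has a lower bound $a\in Z$. Since $\{\varphi(x_k')\}$ is bounded above, all $I(x_k')$ lie in a weakly compact set $a+[0,r]B$. This provides the required subsequence.

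If the weakly closed set $B$ is not weakly compact, choose $z_k\in B$ with no weakly convergent subsequence. Put

$$
U_\partial=\{0\}\cup\{1/k:k\ge1\},\qquad F=0,\qquad I(1/k)=z_k,\qquad I(0)=2z_1.
$$

All values lie in $\Lambda$, and $\mathrm L_w(u)\cap Z=\{I(u)\}$ for each $u\in\Xi$. So (A6′) holds. We have $\operatorname{sc}_w\varphi=1$ on $\Xi$, whence $0\in\mathcal A$. The only weak cluster value of $I$ at $0$ is $2z_1$. It is not minimal, since $z_1\in C$ lies strictly below it. Thus $0\notin\operatorname{GenSol}_w$. ∎

The existence theorem also fails under (A6′), even for a cone with the D-property.

**Example 7.2.** Let $Z=\ell^2$ with its nonnegative cone, in which a decreasing sequence converges weakly exactly when it is bounded below. Keep $U_\partial$ and $F$ from the last proof, and put $I(1/k)=\sqrt k\,e_k$ and $I(0)=e_1$. No subsequence of $\{\sqrt k\,e_k\}$ is bounded, so (A6′) holds as before.

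It is a classical fact that $0$ lies in the weak closure of this sequence. Otherwise there would be $h_1,\dots,h_n\in\ell^2$ with $\sum_i|\langle h_i,e_k\rangle|^2\ge1/k$ for every $k$, which is impossible. Hence $M=\{0\}$, and $\operatorname{Sol}_w=\emptyset$.

Both counterexamples have values in $\Lambda$, so they also apply if (R) is omitted altogether.

Finally, the envelope in Theorem 6.3 cannot in general be formed from the values that $I$ takes outside $\Xi$.

**Example 7.3.** Let $Z=\mathbb R^2$, $\Lambda=\mathbb R_+^2$, $U_\partial=[-1,1]$ and $F(u)=(u,0)$. Take $\lambda^*=(1,1)$, $b=(1,0)$ and $\mu(t)=\max\{-t,0\}$. Then $\Xi=[0,1]$ and $P(u)=\max\{-u,0\}$. Define

$$
I(u)=\begin{cases}(-u,-u),&0\le u\le1,\\ (u+1,u-4),&-1\le u<0,\end{cases}
$$

and extend $I$ by its endpoint values for $|u|>1$.

The restriction of $I$ to $\Xi$ is continuous, so (A6) holds, and $M=\{(-1,-1)\}$. Condition (A6) even holds with $\overline\Xi$ or $U\times Y$ in place of $\Xi$. Indeed, the only discontinuity is at $0$. The cluster values there, $(0,0)$ and $(1,-4)$, are incomparable, and neither is minimal in $I(\overline\Xi)$.

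Let $g$ be the lower semicontinuous envelope of $\langle\lambda^*,I\rangle$ on $U\times Y$. Then

$$
J_\varepsilon(u)=\begin{cases}-2u,&0<u\le1,\\ -3+(\varepsilon^{-1}-2)|u|,&-1\le u\le0.\end{cases}
$$

For $\varepsilon<1/2$ the unique minimizer is $0$. Neither cluster value of $I$ at $0$ belongs to $M$, so $0\notin\operatorname{GenSol}_w$.
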